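# End-to-End Training of Residual Networks Learns Hierarchies of Any Depth: Provable Benefits of the Adaptive Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all layers of a deep network are trained together until the gradient is small. Which kernel has the network learned, and what can it do that a fixed kernel cannot? We answer both questions for residual networks with i.i.d. initialization and weight decay. First, at every approximate stationary point with bounded objective, the error signal is nearly orthogonal to an explicit adaptive kernel: the kernel of one block, evaluated on the graph of the trained function. The reason is a conservation law across layers. Second, we use this to prove that stochastic gradient descent with backpropagation learns hierarchical models of arbitrary depth in polynomial time, under every input distribution. In these models each label is a polynomial threshold function of the input and of other labels, in an unknown order. They include every Boolean circuit whose gate values are given as labels. The earlier guarantee for this class trains one layer at a time. Our objective is a saturated cross-entropy with trainable label weights and a Jacobian penalty, and it treats all layers and all labels alike. Fixed bases and two-layer networks need exponential dimension or norm to approximate the same targets.

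## 1 Introduction

Let $(\mathbf x,\mathbf y)$ be drawn from a distribution $P$, and let $f_*(x)=\mathbf E[\mathbf y\mid\mathbf x=x]$. A kernel method approximates $f_*$ in a function space chosen before the labels are seen. A neural network chooses the space while it trains. Dou and Liang (2019) made this precise for two-layer ReLU networks. At any stationary point of gradient flow, the network is the projection of $f_*$ onto a reproducing kernel Hilbert space (RKHS) determined by the trained weights, and the residual lies in the null space of a larger kernel.

Their approach needs neither a global optimum nor a description of the training path. However, it gives no lower bound on the learned kernel, so it does not identify a target that is actually learned. Two questions remain.

> Can the kernel at a stationary point be described explicitly enough to tell which functions it contains?

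> Does it follow that backpropagation, run on all layers at once, efficiently learns targets that are out of reach for fixed bases and shallow networks?

For two-layer networks, advantages over kernels are now known for many low-dimensional targets under Gaussian or uniform inputs (Abbe et al., 2022; Damian et al., 2022; Zhou et al., 2026). Distribution-free comparisons are studied by Allen-Zhu and Li (2019) and Barzilai (2026). The former train a three-layer residual network jointly and learn a small compositional correction, up to an error floor. Allen-Zhu and Li (2023) remove the floor and allow slowly growing depth, with quadratic activations and assumptions on the distribution. Ren et al. (2026) learn random hierarchy models layer by layer. Abbe and Sandon (2020) show that stochastic gradient descent (SGD) can simulate any efficient learner, if that learner is encoded in the wiring and the initial weights.

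The closest result is that of Daniely (2026), who introduced the hierarchical models considered here. Unlike the models above, they supply intermediate labels, and they contain computations of any polynomial depth. Daniely proves that a residual network learns them under any distribution when its blocks are trained one at a time, each by solving a convex problem. That argument does not apply to joint training, where earlier blocks keep changing and no block is kept free for later use.

We prove that the same class is learned by joint training, with one objective and one step size. As in Dou and Liang, the analysis concerns arbitrary stationary points. To our knowledge, this is the first polynomial-time guarantee for end-to-end backpropagation from i.i.d. initialization on a class that contains arbitrary polynomial-size circuits.

### 1.1 Problem Formulation

Inputs lie in $[-1,1]^d$ and labels lie in a bounded subset of $\mathbb R^k$. Put $D=d+k+1$ and fix a scale $\beta\in(0,k^{-1/2}]$. Each block reads the input and the current state $z\in\mathbb R^k$ through
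$$u(x,z)=\big(1,\ x/\sqrt d,\ \beta\tanh z\big)\in\mathbb R^D,\qquad |u|^2\le3 .$$
The network has $L$ blocks of width $m$:
$$z_0=0,\qquad z_{l+1}=z_l+\frac1{\sqrt{Lm}}\,a_l\tanh\big(W_l\,u(x,z_l)\big),\qquad f_\theta(x)=z_L. \tag{1.1}$$
Here $a_l\in\mathbb R^{k\times m}$ and $W_l\in\mathbb R^{m\times D}$ for $0\le l<L$, and $\theta=(a,W)$. At the initial point $\theta_0$, we have $a=0$ and the entries of $W=W^0$ are i.i.d. $N(0,1)$.

Write
$$h=1/L,\qquad \phi_l=m^{-1/2}\tanh(W_lu),\qquad A_l=\sqrt L\,a_l,\qquad v_l=A_l\phi_l .$$
Then $z_{l+1}=z_l+h\,v_l(x,z_l)$ and $h\sum_l|A_l|^2=|a|^2$. The *Jacobian penalty* of an input is
$$\Omega=h\sum_{l<L}|\nabla_zv_l(x,z_l)|^2 .$$
A *cost* is a $C^2$ function $\Psi(y,z,\Omega)\ge0$ that is nondecreasing and concave in $\Omega\ge0$. For $\lambda\in(0,1]$, the objective is
$$J(\theta)=\mathbf E\,\Psi(\mathbf y,z_L,\Omega)+\frac\lambda2|\theta-\theta_0|^2. \tag{1.2}$$
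SGD draws one fresh example per step, computes the gradient of its objective by backpropagation, and updates all parameters with a constant step size $\eta$. We study two problems.

**Regression.** Here $|\mathbf y|\le1$ and $\Psi=\frac12|y-z|^2$. Nothing is assumed about $f_*$.

**Hierarchical Classification.** Here $\mathbf y\in\{\pm1\}^k$. We say that $P$ has a *$(q,M)$-hierarchy* if the labels can be ordered so that, for every $j$,
$$\mathbf y_j\,\pi_j(\mathbf x,\mathbf y)\ge1\quad\text{almost surely}.$$
Each $\pi_j$ is a polynomial in $x$ and the labels that precede $j$. It has degree at most $q$, and its coefficient vector has Euclidean norm at most $M$. The learner knows neither the order nor the polynomials. This includes the $(r,q,M)$-hierarchies of Daniely (2026) for every number $r$ of levels.

For a target accuracy $\varepsilon$, put $\alpha=\varepsilon/k$. Let $c_j=\log(1+e^{-y_jz_j})$ be the cross-entropy of label $j$. We use
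$$\Psi_s=1-\exp\Big(-\sum_j\rho_jc_j-\Omega\Big),\qquad \rho_j=\alpha+\Lambda s_j^2, \tag{1.3}$$
where $\Lambda$ is a large constant. The vector $s\in\mathbb R^k$ starts at $0$ and is trained together with the network on
$$\mathcal J(\theta,s)=\mathbf E\,\Psi_s+\frac\lambda2|\theta-\theta_0|^2+\alpha\sum_j(1-s_j)^2. \tag{1.4}$$
The ingredients have precedents in practice: generalized cross-entropy (Zhang and Sabuncu, 2018), learned or self-paced weights (Kendall et al., 2018; Kumar et al., 2010), and Jacobian regularization (Finlay et al., 2020). An example counts as an error if any of its labels is wrong:
$$\mathrm{err}(\theta)=P\big(\mathbf y_jf_{\theta,j}(\mathbf x)\le0\text{ for some }j\big).$$

## 2 Preliminaries and Summary

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. A *field* is a map $F(x,z)\in\mathbb R^k$. Its Jacobian in $z$ is $\nabla F$, and
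$$[F]_r=\max_{i\le r}\sup_{x,z}|\nabla^iF(x,z)| .$$
The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$. Put $R=1+\sqrt{2/\lambda}$. Every point within distance $1$ of $\{J\le1\}$ satisfies $|\theta-\theta_0|\le R$.

The letter $C$ denotes a constant that may change from line to line. It is absolute, except in Theorem 3.2 and its proof, where it may depend on $q$. We write $X\lesssim Y$ for $X\le(DS/\lambda)^CY$, where $S\ge1$ is the constant in (3.1) below. These hidden factors never depend on $L$, $m$ or $P$.

### 2.2 Preliminaries

Let $w\sim N(0,I_D)$. For pairs $\zeta=(x,z)$, the kernel of an infinitely wide block is
$$K(\zeta,\zeta')=\mathbf E_w\big[\tanh(w\cdot u(\zeta))\tanh(w\cdot u(\zeta'))\big].$$
Its vector-valued RKHS $\mathcal K$ consists of the fields $F=\mathbf E_w[\chi(w)\tanh(w\cdot u)]$ with $\chi\in L^2$. The squared norm $\|F\|^2$ is the least value of $\mathbf E|\chi|^2$ among such representations.

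The *adaptive kernel* of a trained network is the restriction of $K$ to the graph of $f_\theta$:
$$H_\theta(x,x')=K\big((x,f_\theta(x)),\,(x',f_\theta(x'))\big). \tag{2.1}$$
Its RKHS $\mathcal H_\theta$ consists of the functions $x\mapsto F(x,f_\theta(x))$ with $F\in\mathcal K$, normed by the least $\|F\|$. Thus a simple function of the network's own predictions has small norm in $\mathcal H_\theta$, however complicated it is as a function of $x$.

### 2.3 Organization and Summary

| Problem | Conclusion, for every input distribution | Depth, width and SGD steps |
|---|---|---|
| Regression (Cor. 3.1) | residual $\varepsilon$-orthogonal to $\mathcal H_\theta$ | $\mathrm{poly}(d,k,e^{1/\varepsilon})$ |
| Hierarchies of any depth (Thm. 3.2) | all labels correct with probability at least $1-4\varepsilon$ | $\mathrm{poly}(d,k,M,1/\varepsilon)$ |

**Stationarity gives orthogonality to the adaptive kernel.**

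> [Informal version of Thm. 3.1] At any approximate stationary point of a deep enough network, appending a block of moderate norm and small Jacobian would not reduce the cost to first order.

**Stationary points have learned the whole hierarchy.**

> [Informal version of Thm. 3.2] If some label were unlearned, the first such label would be a simple function of the network's predictions. An appended block would then help, which the previous statement forbids.

Section 3 states these results and Section 4 discusses their implications. Section 5 describes the conservation law. Section 6 contains the main proofs, and the Appendix proves the supporting results.

## 3 Main Results: Benefits of End-to-End Training

### 3.1 Stationarity and the Adaptive Kernel

For each example define the error signal and the penalty weight,
$$p=-\nabla_z\Psi(\mathbf y,z_L,\Omega),\qquad\omega=\partial_\Omega\Psi(\mathbf y,z_L,\Omega)\ge0 .$$

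**Theorem 3.1 (Orthogonality).** *There is an event $\mathcal E$, determined by $W^0$ and of probability at least $1-D^C\sqrt{L^3/m}$, on which the following holds. Take any distribution $P$, any cost $\Psi$, and any $\lambda\le1\le S$ with $m\ge L\ge(DS/\lambda)^C$. Suppose that*
$$J(\theta)\le1,\qquad|\nabla J(\theta)|\le1/L,\qquad|p|+\omega\le Se^{-2\sqrt\Omega}\ \text{ almost surely}. \tag{3.1}$$
*Then for every $F\in\mathcal K$,*
$$\Big(\mathbf E\big[p\cdot F(\mathbf x,f_\theta(\mathbf x))\big]\Big)^2\le4\lambda\|F\|^2+8\,\mathbf E\big[\omega\,|\nabla F(\mathbf x,f_\theta(\mathbf x))|^2\big]. \tag{3.2}$$

**Remark 3.1.** Stationarity of the last block alone does not give (3.2), even when $\omega=0$. Weight decay only ensures $|A_{L-1}|\le\sqrt{2L/\lambda}$. The resulting correlation bound has order $\sqrt{\lambda L}$. It also concerns features of $z_{L-1}$, which may differ from the output by order $1/\sqrt{\lambda L}$. These two quantities cannot both be small. We remove the factor $L$ by showing that a stationary point spreads its effort evenly over the layers.

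**Corollary 3.1 (Regression).** *Let $\varepsilon,\delta\in(0,1)$ and $\lambda=\varepsilon^2/4$. There are $L,m,T,1/\eta\le(De^{1/\varepsilon}/\delta)^C$, independent of $P$, with the following property. Run SGD on the squared loss for $T$ steps, and let $\theta$ be a uniformly chosen iterate. With probability at least $1-\delta$, every $g\in\mathcal H_\theta$ satisfies*
$$\big|\mathbf E[(f_*-f_\theta)\cdot g]\big|\le\varepsilon\|g\|_{\mathcal H_\theta},\qquad \mathbf E|f_*-f_\theta|^2\le\mathbf E|f_*-f_\theta-g|^2+2\varepsilon\|g\|_{\mathcal H_\theta}.$$

This is a deep counterpart of the projection theorem of Dou and Liang. Here the kernel is given explicitly in terms of the learned function.

### 3.2 Learning Hierarchies of Any Depth

**Theorem 3.2 (End-to-End Learning).** *Fix $q$. Let $M\ge1$ and $\varepsilon,\delta\in(0,1/4)$. One can choose*
$$\Lambda,\ 1/\beta,\ 1/\lambda,\ L,\ m,\ T,\ 1/\eta\ \le\ \big(DM/(\varepsilon\delta)\big)^C,$$
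*depending only on $d,k,q,M,\varepsilon,\delta$, so that with probability at least $1-\delta$ over $W^0$ the following holds for every $P$ with a $(q,M)$-hierarchy.*

1. *The initial objective is at most $2\varepsilon$. Every point with $\mathcal J\le3\varepsilon$ and $|\nabla\mathcal J|\le1/L$ satisfies $\min_js_j\ge\frac12$ and $\mathrm{err}(\theta)\le4\varepsilon$.*
2. *With probability at least $1-\delta$ over the examples, SGD reaches a point with $\min_js_j\ge\frac12$ within $T$ steps, and the first such point satisfies $\mathrm{err}(\theta)\le4\varepsilon$.*

**Remark 3.2.** The cost (1.3) addresses two difficulties. First, backpropagated signals can grow like $e^{\sqrt\Omega}$. The factor $e^{-\Omega}$ outweighs this growth, so the objective has polynomially bounded derivatives. Second, errors can be multiplied at each level of a hierarchy. Once the weight $\rho_i$ of a learned label is large, the examples on which that label is wrong have almost no influence on the other labels. The induction therefore loses nothing from one level to the next.

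## 4 Implications of the Theory

**Example: Circuits.** Take a Boolean circuit with $k$ gates of fan-in two, and let the labels be the gate values in any order. Each gate is a quadratic polynomial of its two inputs, with coefficient norm $1$ by Parseval's identity. This is a $(2,1)$-hierarchy. So a single architecture and objective learn every such circuit, under every input distribution, in $\mathrm{poly}(d,k,1/\varepsilon)$ steps. The labels are never fed to the network as inputs. Some intermediate supervision is needed under standard cryptographic assumptions, since circuits can compute pseudorandom functions.

**Gap to Fixed Bases and Two-Layer Networks.** Let $d$ be even and let $\mathbf x$ be uniform on $\{\pm1\}^d$. For $I\subseteq\{1,\dots,d\}$ put
$$g_I(x)=\prod_{i\in I}x_i\ \prod_{i\le d/2}\max(x_i,x_{i+d/2}).$$
Group the factors according to the pairs $(i,i+d/2)$. The $d/2$ partial products form a $(3,1)$-hierarchy whose last label is $g_I$, so Theorem 3.2 applies. The following lower bounds use classical dimension and discrepancy arguments (see Kamath et al., 2020; Hajnal et al., 1993).

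**Proposition 4.1.** *For every $r$-dimensional space $V$ of functions, the average over $I$ of $\min_{f\in V}\mathbf E(g_I-f)^2$ is at least $1-r2^{-d}$. For every $I$ and every network $f(x)=\sum_jw_j(u_j\cdot x+b_j)_+$,*
$$\mathbf E(g_I-f)^2\ge1-C\,2^{-d/12}\sum_j|w_j|\big(\|u_j\|_1+|b_j|\big).$$

A scalar kernel method with $n$ examples predicts each label in an $n$-dimensional space that does not depend on the labels. It therefore needs exponentially many examples to achieve small squared error. The two-layer networks of Dou and Liang need exponentially large norm, however they are trained.

**Connections to Calibration.** Corollary 3.1 says that the residual is nearly uncorrelated with every function of $(x,f_\theta(x))$ that has moderate norm in $\mathcal K$. This is a kernel form of multicalibration (Hébert-Johnson et al., 2018). Błasiok et al. (2023) suggested, as a heuristic, that SGD on a deep network leaves no gain available to simple post-processing. The corollary proves a version of this for the architecture (1.1). Earlier landscape results compare residual networks with linear predictors on their inputs or hidden features (Shamir, 2018; Kawaguchi and Bengio, 2019).

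**Scope.** Theorem 3.2 concerns the objective (1.4), and we do not prove it for the plain sum of cross-entropies. Every block receives the input $x$, and weight decay is centered at the initialization. The polynomials have large degrees, which we have not tried to reduce.

## 5 Depth-varying Fields and Their Evolution

### 5.1 Initialization and Smoothness

Let $K_l(\zeta,\zeta')=\phi_l(\zeta)\cdot\phi_l(\zeta')$ be the kernel of block $l$. The Cauchy–Schwarz inequality in the definition of $\mathcal K$ gives
$$[F]_0\le\|F\|,\qquad[F]_3\lesssim\|F\|\qquad(F\in\mathcal K). \tag{5.1}$$
In the next two lemmas one may take $S=1$.

**Lemma 5.1 (Features).** *There is an event $\mathcal E$ of probability at least $1-D^C\sqrt{L^3/m}$ on which the following holds for all $l$, whenever $m\ge L$ and $|\theta-\theta_0|\le R$.*

1. *$|\phi_l|\le1$ and $|\nabla v_l|\le(2+R/\sqrt m)|A_l|$. All derivatives of $\phi_l$ of order at most three, in $z$ and along a unit direction of $W_l$, are $\lesssim1$.*
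2. *The difference $K_l-K$, and its derivatives of order at most one in $z$ and at most two in $z'$, are $\lesssim\sqrt h$ uniformly.*

**Lemma 5.2 (Sensitivity).** *Under the same conditions, the first derivatives of $z_L$ and $\Omega$ along any unit direction of $\theta$ are $\lesssim e^{\sqrt\Omega}$. Their second derivatives are $\lesssim e^{3\sqrt\Omega}$.*

The following is a localized form of the usual descent argument (Ghadimi and Lan, 2013).

**Lemma 5.3 (SGD).** *Let $\Phi=\mathbf E\hat\Phi\ge0$ be an objective with initial value $\Phi_0\le1-\epsilon$, where $\epsilon>0$. Suppose that the gradient and Hessian of $\hat\Phi$ have operator norm at most $Q\ge1$ within distance $1$ of $\{\Phi\le1\}$. Take $T\ge Q^6/\epsilon^2$ and $\eta=T^{-3/4}$. With probability at least $1-4Q^4/(\epsilon^2\sqrt T)$, all SGD iterates up to time $T$ satisfy $\Phi\le\Phi_0+\epsilon$, and the average of $|\nabla\Phi|^2$ over the first $T$ iterates is at most $T^{-1/4}$.*

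### 5.2 Evolution of the Error Signal

Fix an example, suppress $x$, and regard $\omega$ as a constant. For a field $F$, define
$$E_F(z,\mathrm p)=\mathrm p\cdot F(z)-\omega|\nabla F(z)|^2 .$$
Let $-p_l$ be the derivative of the cost with respect to $z_l$, taken through blocks $l,\dots,L-1$ and their contributions to $\Omega$. Then $p_L=p$. The forward and backward passes read
$$z_{l+1}=z_l+h\,\partial_{\mathrm p}E_{v_l}(z_l,p_{l+1}),\qquad p_l=p_{l+1}+h\,\partial_zE_{v_l}(z_l,p_{l+1}). \tag{5.2}$$
For $0\le l\le L$, define the Hamiltonian
$$\mathsf H_l(F)=\mathbf E\,E_F(z_l,p_l)-\frac\lambda2\|F\|^2,\qquad F\in\mathcal K .$$
It is a continuous, $\lambda$-strongly concave quadratic function. Let $F_l$ be its maximizer and $\mathsf H_l^*$ its maximum. Since $t\mapsto\mathsf H_l(tF_l)$ is stationary at $t=1$,
$$\mathsf H_l^*=\frac\lambda2\|F_l\|^2+\mathbf E\big[\omega|\nabla F_l(z_l)|^2\big],\qquad\lambda\|F_l\|\le\mathbf E|p_l|. \tag{5.3}$$

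In the next two propositions we assume $\mathcal E$, $m\ge L$ and (3.1).

**Proposition 5.1 (Each block nearly maximizes the Hamiltonian).** *We have $|p_l|\lesssim1$ and $\|F_l\|\lesssim1$ for $l\le L$. For $l<L$,*
$$|A_l|\lesssim1,\qquad[F_l-v_l]_2\lesssim\sqrt h,\qquad\big|\,\|F_l\|^2-|A_l|^2\big|\lesssim\sqrt h .$$

**Proposition 5.2 (Conservation).** *For $l<L$, we have $|\mathsf H^*_{l+1}-\mathsf H_l^*|\lesssim h^{3/2}$.*

Constancy of the Hamiltonian is classical in optimal control. Owhadi (2023) and Jacot and Kaiser (2024) use it to describe regularized residual networks. We need a version that holds at approximate stationary points and finite depth, with polynomial constants.

## 6 Main Proofs

**Proof of Proposition 5.1.** By (5.2),
$$|p_l|\le(1+h|\nabla v_l|)\,|p_{l+1}|+2h\omega|\nabla v_l||\nabla^2v_l| ,$$
with derivatives evaluated at $z_l$. Cauchy–Schwarz and Lemma 5.1 give $h\sum|\nabla v_l|\le\sqrt\Omega$ and $h\sum|\nabla v_l||\nabla^2v_l|\lesssim\sqrt\Omega$. Hence, by (3.1),
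$$|p_l|\lesssim e^{\sqrt\Omega}\big(|p|+\omega\sqrt\Omega\big)\lesssim1 .$$
Then (5.3) gives $\|F_l\|\lesssim1$.

Fix $l<L$. Perturbing $v_l$ in the direction of a field $F$ changes the expected cost at the rate $-h\,\mathcal T_l(F)$, where
$$\mathcal T_l(F)=\mathbf E\big[p_{l+1}\cdot F(z_l)-2\omega\langle\nabla v_l(z_l),\nabla F(z_l)\rangle\big].$$
Let $G_l\in\mathbb R^{k\times m}$ be the matrix with $\langle G_l,A\rangle=\mathcal T_l(A\phi_l)$ for all $A$. Then $\sqrt L\,\nabla_{a_l}J=\lambda A_l-G_l$, so
$$|\lambda A_l-G_l|\le\sqrt h. \tag{6.1}$$
Since $\omega\ge0$, we have $\langle G_l,A_l\rangle=\mathcal T_l(v_l)\le|A_l|\,\mathbf E|p_{l+1}|$. With (6.1) this gives $|A_l|\lesssim1$. Consequently $[v_l]_3\lesssim1$ and $|\mathcal T_l(F)|\lesssim[F]_1$.

Let $\bar v_l\in\mathcal K$ satisfy $\lambda\langle\bar v_l,F\rangle=\mathcal T_l(F)$ for all $F\in\mathcal K$. For every point $\zeta'$ and coordinate $i$,
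$$\lambda\bar v_l(\zeta')_i=\mathcal T_l\big(K(\cdot,\zeta')e_i\big),\qquad\big(G_l\phi_l(\zeta')\big)_i=\mathcal T_l\big(K_l(\cdot,\zeta')e_i\big).$$
Lemma 5.1(2) therefore gives $[\lambda\bar v_l-G_l\phi_l]_2\lesssim\sqrt h$. Moreover,
$$\lambda^2\|\bar v_l\|^2-|G_l|^2=\mathcal T_l(\lambda\bar v_l-G_l\phi_l).$$
Combining these facts with (6.1), we obtain
$$[\bar v_l-v_l]_2\lesssim\sqrt h,\qquad\big|\,\|\bar v_l\|^2-|A_l|^2\big|\lesssim\sqrt h. \tag{6.2}$$

The derivative of $\mathsf H_l$ at $\bar v_l$ in the direction $F$ equals
$$\mathbf E\big[(p_l-p_{l+1})\cdot F(z_l)+2\omega\langle\nabla v_l(z_l)-\nabla\bar v_l(z_l),\nabla F(z_l)\rangle\big].$$
By (5.2) we have $|p_l-p_{l+1}|\lesssim h$, so this derivative is $\lesssim\sqrt h\,\|F\|$ in absolute value. Strong concavity gives $\|F_l-\bar v_l\|\lesssim\sqrt h$. The remaining claims follow from (5.1) and (6.2). ∎

**Proof of Proposition 5.2.** Let $\|F\|\lesssim1$. Expand both $E_F(z_{l+1},p_{l+1})$ and $E_F(z_l,p_l)$ around $(z_l,p_{l+1})$, using (5.2). Their difference is
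$$h\big(\partial_zE_F\cdot\partial_{\mathrm p}E_{v_l}-\partial_{\mathrm p}E_F\cdot\partial_zE_{v_l}\big)(z_l,p_{l+1}),$$
up to a remainder $\lesssim h^2$. Here we used that $[F]_3$, $[v_l]_2$, $|p_{l+1}|$ and $\omega$ are all $\lesssim1$.

The expression in parentheses vanishes when $F=v_l$. It is a polynomial of degree two in $F,\nabla F,\nabla^2F$, with coefficients $\lesssim1$. Therefore
$$|\mathsf H_{l+1}(F)-\mathsf H_l(F)|\lesssim h\,[F-v_l]_2+h^2. \tag{6.3}$$
Taking $F=F_l$ and using Proposition 5.1 gives $\mathsf H_l^*-\mathsf H^*_{l+1}\lesssim h^{3/2}$.

For the other direction, take $F=F_{l+1}$ and put $\Delta=\|F_{l+1}-F_l\|$. Then $[F_{l+1}-v_l]_2\lesssim\Delta+\sqrt h$. Strong concavity gives $\mathsf H_l(F_{l+1})\le\mathsf H_l^*-\lambda\Delta^2/2$. So for some $Q\lesssim1$,
$$\mathsf H^*_{l+1}-\mathsf H_l^*\le-\frac\lambda2\Delta^2+Qh\Delta+Qh^{3/2}\le\frac{Q^2h^2}{2\lambda}+Qh^{3/2}.\qquad∎$$

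**Proof of Theorem 3.1.** By Proposition 5.2, $\mathsf H_L^*-\mathsf H^*_l\lesssim\sqrt h$ for every $l$. Average over $l<L$, and use (5.3) and Proposition 5.1. For some $Q\lesssim1$,
$$\mathsf H_L^*\le h\sum_{l<L}\Big(\frac\lambda2|A_l|^2+\mathbf E\big[\omega|\nabla v_l(z_l)|^2\big]\Big)+Q\sqrt h=\frac\lambda2|a|^2+\mathbf E[\omega\Omega]+Q\sqrt h .$$
Since $\Psi$ is nonnegative and concave in $\Omega$, we have $\omega\Omega\le\Psi$. Thus $\mathsf H_L^*\le J(\theta)+Q\sqrt h\le2$ once $L\ge Q^2$.

It follows that for every $F\in\mathcal K$ and $t\in\mathbb R$,
$$t\,\mathbf E[p\cdot F(z_L)]-t^2\Big(\frac\lambda2\|F\|^2+\mathbf E\big[\omega|\nabla F(z_L)|^2\big]\Big)\le2 .$$
Maximizing over $t$ gives (3.2). ∎

**Proof of Theorem 3.2.** We may increase $q$ so that it is odd. Put
$$B=MD^{q/2},\qquad\Lambda=C_1(B/\alpha^3)^2,\qquad\beta=\frac1{\Lambda\sqrt k},\qquad\lambda=\Lambda^{-2q-4},$$
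where $C_1\ge8$ is a large constant depending on $q$. For the cost (1.3),
$$\omega=e^{-\sum_j\rho_jc_j-\Omega},\qquad p\cdot e_j=\omega\rho_jy_jg_j,\qquad g_j:=\frac1{1+e^{y_jz_j}}=1-e^{-c_j}.$$
Throughout this proof, $z_j$ denotes coordinate $j$ of the output. At initialization the output and $\Omega$ vanish, so $\mathcal J\le k\alpha\log2+k\alpha\le2\varepsilon$.

*Step 1: size of the network.* Within distance $1$ of $\{\mathcal J\le1\}$ we have $|s|\le1+\sqrt k+\alpha^{-1/2}$. On that set, the first and second derivatives of $\Psi_s$ in $(z,\Omega,s)$ are at most $\Lambda^C(1+\sum c_j)^2\omega$. Now $\omega\le e^{-\alpha\sum c_j-\Omega}$ and $e^{-\Omega}\le e^{9/4}e^{-3\sqrt\Omega}$. So these derivatives are bounded by
$$Se^{-3\sqrt\Omega},\qquad\text{with }S=\Lambda^C. \tag{6.4}$$
Choose $L\ge2/\alpha$ as Theorem 3.1 requires for this $S$. Then choose $m\ge L$ so that $\mathcal E$ has probability at least $1-\delta$. Both are polynomially bounded. We work on $\mathcal E$ from now on.

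*Step 2: large weights certify accuracy.* Suppose that $\mathcal J\le3\varepsilon$ and $\min_js_j\ge\frac12$. Then every $\rho_j\ge2$. A wrong label has $c_j\ge\log2$, which forces $\Psi_s\ge\frac34$. Hence $\mathrm{err}(\theta)\le4\varepsilon$.

*Step 3: a small weight implies a nonzero error signal.* Suppose that $\mathcal J\le3\varepsilon$ and $|\nabla\mathcal J|\le1/L$, but that some $s_j<\frac12$. Take the first such $j$ in the order of the hierarchy. We have
$$\partial_{s_j}\mathcal J=2\Lambda s_j\,\mathbf E[\omega c_j]-2\alpha(1-s_j)\ge-\alpha/2 .$$
It follows that $\mathbf E[\omega c_j]\ge\alpha/(2\Lambda)$.

Let $t_0=(2/\alpha)\log(8\Lambda/\alpha^2)$. If $c_j>t_0$, then
$$\omega c_j\le c_je^{-\alpha c_j}\le(2/\alpha)e^{-\alpha t_0/2}=\alpha/(4\Lambda).$$
If $c_j\le t_0$, then $c_j\le(1+c_j)g_j\le2t_0g_j$. Therefore
$$\mathbf E[\omega g_j]\ge\frac{\alpha^2}{16\,\Lambda\log(8\Lambda/\alpha^2)}. \tag{6.5}$$

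*Step 4: a test field.* For a multi-index $n$ of total degree $q$, let $\mathrm{He}_n$ be the corresponding Hermite polynomial on $\mathbb R^D$. Gaussian integration by parts gives
$$\mathbf E_w[\mathrm{He}_n(w)\tanh(w\cdot u)]=u^n\,\mathbf E_w\tanh^{(q)}(w\cdot u).$$
We have $\tanh'(t)=\int\cos(\xi t)\,\nu(\xi)\,d\xi$, where $\nu(\xi)=\xi/(2\sinh(\pi\xi/2))>0$. Since $q$ is odd, the right side above equals $(-1)^{(q-1)/2}u^n\gamma(|u|^2)$, where
$$\gamma(t)=\int\xi^{q-1}e^{-t\xi^2/2}\nu(\xi)\,d\xi .$$
The function $\gamma$ is positive, decreasing and Lipschitz on $[0,3]$. Define
$$F(x,z)=\frac{\gamma(|u|^2)}{\gamma(3)}\,\pi_j(x,\tanh z)\,e_j .$$
Using the constant coordinate of $u$, write $\pi_j(x,\tanh z)$ as a homogeneous polynomial of degree $q$ in $u$. Its coefficient norm is at most $M(\Lambda\sqrt D)^q$. The $\mathrm{He}_n$ are orthogonal, with squared norms at most $q!$. Hence $F\in\mathcal K$ and $\|F\|\le CB\Lambda^q$.

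Let $c_<$ be the sum of $c_i$ over the labels that precede $j$. For every label,
$$|\tanh z_i-y_i|=\frac2{1+e^{2y_iz_i}}\le4g_i^2\le4c_i^2,\qquad\tanh'z_i\le8c_i^2 .$$
On $[-1,1]^{d+k}$, the polynomial $\pi_j$ and its partial derivatives are bounded by $qB$. The gradient of $|u|^2$ in $z$ has norm at most $2\beta^2\sqrt k\le2\Lambda^{-2}$. Recall that $y_j\pi_j(x,y)\ge1$ and that $\pi_j$ involves only earlier labels. At the output of the network we therefore have
$$y_j\,F\cdot e_j\ge1-CBc_<^2,\qquad|\nabla F|\le CB\big(c_<^2+\Lambda^{-2}\big). \tag{6.6}$$

*Step 5: the contradiction.* By the choice of $j$, every earlier label has $\rho_i\ge\Lambda/4$. Thus $\omega\le e^{-\Lambda c_</4}$, and on every example
$$\omega c_<^2\le C\Lambda^{-2},\qquad\omega c_<^4\le C\Lambda^{-4}. \tag{6.7}$$
Apply Theorem 3.1 to the cost $\Psi_s$ with $s$ held fixed. Its hypotheses follow from our assumptions and (6.4). By (6.6), (6.7) and the choice of $\lambda$, the right side of (3.2) is at most $CB^2\Lambda^{-4}$. Since $\rho_j\ge\alpha$,
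$$\mathbf E[\omega g_j]\le\frac{\mathbf E[p\cdot F]}{\rho_j}+CB\,\mathbf E[\omega c_<^2]\le\frac{CB}{\alpha\Lambda^2}.$$
Comparison with (6.5) yields
$$\Lambda\le CB\alpha^{-3}\log(8\Lambda/\alpha^2)\le C\sqrt{\Lambda/C_1}\,\log(8\Lambda^2),$$
where $C$ does not depend on $C_1$. This is false for large $C_1$. Hence every $s_j\ge\frac12$, and Step 2 completes part 1.

*Step 6: SGD.* By (6.4), Lemma 5.2 and the chain rule, the single-example objective has gradient and Hessian bounded by some $Q\lesssim1$ within distance $1$ of $\{\mathcal J\le1\}$. Apply Lemma 5.3 with $\epsilon=\varepsilon$ and
$$T\ge\max\{L^8,\ 16Q^8\varepsilon^{-4}\delta^{-2}\}.$$
With probability at least $1-\delta$, every iterate has $\mathcal J\le3\varepsilon$ and some iterate has $|\nabla\mathcal J|\le1/L$. By part 1, that iterate has $\min_js_j\ge\frac12$. By Step 2, the first iterate with this last property has error at most $4\varepsilon$. ∎

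**Proof of Corollary 3.1.** Here $\omega=0$, $p=\mathbf y-f_\theta(\mathbf x)$ and $J(\theta_0)\le\frac12$. Take $m\ge R^2$. On $\mathcal E$, for $|\theta-\theta_0|\le R$, Lemma 5.1 gives $|z_L|\le R$ and $\sqrt\Omega\le3R$. So the last condition in (3.1) holds with $S=e^{C/\varepsilon}$. Lemma 5.2 shows that Lemma 5.3 applies with $\epsilon=\frac12$ and $Q\lesssim1$.

Choose $L$, then $m$, then $T$ as suitable powers of $DS/(\lambda\delta)$. By Markov's inequality, a uniformly chosen iterate satisfies (3.1) with the required probability. Now (3.2), with conditioning on $\mathbf x$, gives the first claim. Expanding the square gives the second. ∎

## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property. *COLT*.

Abbe, E. and Sandon, C. (2020). On the universality of deep learning. *NeurIPS*.

Allen-Zhu, Z. and Li, Y. (2019). What can ResNet learn efficiently, going beyond kernels? arXiv:1905.10337.

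Allen-Zhu, Z. and Li, Y. (2023). Backward feature correction: How deep learning performs deep (hierarchical) learning. *COLT*.

Barzilai, D. (2026). A distribution-free separation between learned and fixed features. arXiv:2610.25335.

Błasiok, J., Gopalan, P., Hu, L. and Nakkiran, P. (2023). When does optimizing a proper loss yield calibration? arXiv:2305.18764.

Damian, A., Lee, J. and Soltanolkotabi, M. (2022). Neural networks can learn representations with gradient descent. *COLT*.

Daniely, A. (2026). Deep networks learn deep hierarchical models. arXiv:2601.00455.

Dou, X. and Liang, T. (2019). Training neural networks as learning data-adaptive kernels: Provable representation and approximation benefits. arXiv:1901.07114.

Finlay, C., Jacobsen, J.-H., Nurbekyan, L. and Oberman, A. (2020). How to train your neural ODE. *ICML*.

Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23.

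Hajnal, A., Maass, W., Pudlák, P., Szegedy, M. and Turán, G. (1993). Threshold circuits of bounded depth. *Journal of Computer and System Sciences* 46.

Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Jacot, A. and Kaiser, A. (2024). Hamiltonian mechanics of feature learning: Bottleneck structure in leaky ResNets. arXiv:2405.17573.

Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.

Kawaguchi, K. and Bengio, Y. (2019). Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks* 118.

Kendall, A., Gal, Y. and Cipolla, R. (2018). Multi-task learning using uncertainty to weigh losses for scene geometry and semantics. *CVPR*.

Kumar, M. P., Packer, B. and Koller, D. (2010). Self-paced learning for latent variable models. *NeurIPS*.

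Owhadi, H. (2023). Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. *Physica D* 444.

Ren, Y., Dandi, Y., Krzakala, F. and Lee, J. D. (2026). Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.

Shamir, O. (2018). Are ResNets provably better than linear predictors? *NeurIPS*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, Z. and Sabuncu, M. (2018). Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*.

Zhou, M., Xu, W., Du, S. S. and Fazel, M. (2026). Learning orthogonal multi-index models beyond small initialization. arXiv:2609.10879.

## A Appendix

### A.1 Supporting Results

**Proof of Lemma 5.1.** We use a standard bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Consider functions of $w$ indexed by a subset of $\mathbb R^n$ of bounded diameter. Suppose that they are bounded by $N(w)$ and are $N(w)$-Lipschitz in the index. Then the expected supremum of the deviation of their $m$-sample means is at most $C\sqrt{n/m}\,\|N\|_{L^2}$.

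Regard $K_l-K$ as a function of $(u,u')$ with $|u|,|u'|\le\sqrt3$. Let $\kappa_l$ be the largest supremum norm among its partial derivatives of order at most one in $u$ and at most two in $u'$. Each such derivative of $K_l$ is an average, over the rows $w$ of $W_l$, of
$$\tanh^{(i)}(w\cdot u)\,\tanh^{(i')}(w\cdot u')\times(\text{a monomial in }w\text{ of degree }i+i'\le3).$$
So the bound applies with $N=C(1+|w|)^4$, and $\mathbf E\kappa_l\le D^C/\sqrt m$ at initialization.

Let $\mathcal E$ be the event that the following hold at initialization for every $l$:

- $\kappa_l\le\sqrt h$;
- the average of $|w|^6$ over the rows of $W_l^0$ is at most twice its mean;
- the last $k$ columns of $W_l^0$ have total squared norm at most $4mk$.

Markov's inequality for the first condition, Chebyshev's inequality for the other two, and a union bound give the stated probability.

Now let $|W_l-W_l^0|\le R$. The bound $|\phi_l|\le1$ is immediate. The third condition and $\beta\le k^{-1/2}$ give the bound on $\nabla v_l$. The average of $(1+|w|)^6$ over the rows remains $\lesssim1$, and this bounds the derivatives of $\phi_l$.

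Finally, the summands displayed above have gradient in $w$ at most $C(1+|w|)^3$. By Cauchy–Schwarz over the rows, $\kappa_l$ changes by $\lesssim R/\sqrt m\lesssim\sqrt h$. The chain rule converts derivatives in $u$ to derivatives in $z$. ∎

**Proof of Lemma 5.2.** Move along $\theta+t\dot\theta$ with $|\dot\theta|=1$, and let dots denote derivatives at $t=0$. By Lemma 5.1, all partial derivatives of $v_l$ in $(t,z)$ of order at most three are bounded by some $b_l\lesssim\sqrt L(|a_l|+|\dot a_l|)$. In particular $h\sum b_l^2\lesssim1$, and so $h\sum b_l\lesssim1$. Differentiating the forward pass gives
$$\dot z_{l+1}=(I+h\nabla v_l)\dot z_l+h\,\partial_tv_l,$$
$$\ddot z_{l+1}=(I+h\nabla v_l)\ddot z_l+h\big(\partial_t^2v_l+2\,\partial_t\nabla v_l\,\dot z_l+\nabla^2v_l[\dot z_l,\dot z_l]\big).$$
Any product of consecutive factors $I+h\nabla v_l$ has operator norm at most $e^{\sqrt\Omega}$. Hence $|\dot z_l|\lesssim e^{\sqrt\Omega}$ and $|\ddot z_l|\lesssim e^{3\sqrt\Omega}$.

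The matrices $N_l=\nabla v_l(z_l)$ therefore satisfy $|N_l|\le b_l$, $|\dot N_l|\lesssim b_le^{\sqrt\Omega}$ and $|\ddot N_l|\lesssim b_le^{3\sqrt\Omega}$. Differentiating $\Omega=h\sum|N_l|^2$ twice finishes the proof. ∎

**Proof of Lemma 5.3.** Write $\vartheta_t$ for the iterates. Let $\tau$ be the first time at which $\Phi>\Phi_0+\epsilon$, capped at $T$. Before $\tau$, each step has length at most $\eta Q\le1$. Taylor's theorem gives
$$\Phi(\vartheta_{t+1})\le\Phi(\vartheta_t)-\eta|\nabla\Phi(\vartheta_t)|^2+Z_t+\eta^2Q^3/2,$$
where $Z_t$ is a martingale difference with conditional variance at most $\eta^2Q^4$.

By Chebyshev's inequality, $\sum_{t<\tau}Z_t\le\epsilon/2$ with the stated probability. Also $T\eta^2Q^3\le\epsilon$. On this event,
$$\Phi(\vartheta_\tau)+\eta\sum_{t<\tau}|\nabla\Phi(\vartheta_t)|^2\le\Phi_0+\epsilon\le1 .$$
So the level $\Phi_0+\epsilon$ is never exceeded and $\tau=T$. Dividing by $\eta T=T^{1/4}$ gives the bound on the average. ∎

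**Proof of Proposition 4.1.** The $2^d$ functions $g_I$ form an orthonormal basis. The squared norms of their projections onto $V$ therefore sum to $r$, which proves the first claim.

For the second, view $g_I$ as a matrix indexed by the two halves of $x$. Its entries are $\pm1$ and its rows are orthogonal. By the resulting bound on its operator norm, its correlation with the indicator of any product set is at most $2^{-d/4}$.

Consider a neuron with $\|u\|_1+|b|\le1$. Its argument is a sum of two terms in $[-1,1]$, one for each half of $x$. Round both terms to a grid of spacing $t\le1$. This changes the neuron by at most $2t$, and makes it bounded and constant on each of at most $C/t^2$ product sets. Its correlation with $g_I$ is thus at most $2t+Ct^{-2}2^{-d/4}$ in absolute value. Take $t=2^{-d/12}$, sum over the neurons by homogeneity, and use $\mathbf E(g_I-f)^2\ge1-2\mathbf E[g_If]$. ∎
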